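# THE CONTINUOUS SURROGATE DUALS OF CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Luenberger [1] attached to each quasi-convex program a quasi-concave dual function $\mu$, now called the surrogate dual. Its argument matters only up to a scale factor, and he observed that a convex objective supplies this factor. We ask whether convexity leaves a trace in $\mu$ itself: which quasi-concave functions are the duals of convex programs?

Later work on surrogate duality has concentrated on duality gaps and constraint qualifications [2]–[4], and this question does not seem to have been raised. Two lines of work come closest. The transformation of Charnes, Cooper and Schaible [5]–[7] makes certain programs with a single ratio as objective convex without changing $\mu$. The theory of de Finetti, Fenchel and Kannai [8]–[10] decides when a change of scale makes a quasi-concave function concave, which turns out to be neither necessary nor sufficient here.

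We answer the question for continuous $\mu$ and any number of constraints, under the Slater condition of [1]. The criterion is that certain products of slope ratios be bounded, and it yields the convex program explicitly (Theorem 1). With two constraints it becomes a condition on the distortion of cross-ratios. Away from the ends of the intervals on which $\mu$ rises or falls, it says exactly that $\mu$ is locally bi-Lipschitz and that $|\dot\mu|^{-1/2}$ has locally bounded Zygmund variation (Theorems 2 and 3). Thus the dual of a convex program can have a nowhere differentiable derivative, while Hölder continuity of the derivative of every order below one is not sufficient.

With three constraints the question cannot be decided along lines. With four or more, a generic von Neumann expansion problem with positive outputs has the dual of a convex program only if one process is best at all prices (Theorem 5).

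**2. Dual functions.** We consider programs

$$\text{minimize}\quad f(x)\quad\text{subject to}\quad G(x)\leqq 0,\qquad x\in\Omega, \tag{1}$$

under the assumptions of [1]. The set $\Omega\subset R^n$ is convex, $G:\Omega\to R^m$ is convex, $f:\Omega\to R$ is quasi-convex and upper semicontinuous along lines, and $G(x_1)<0$ for some $x_1\in\Omega$. The program is *convex* if $f$ is convex. Let $m\geqq2$ and $S=\{\lambda\geqq0:\sum\lambda_i=1\}$. The dual function is

$$\mu(\lambda)=\inf\{f(x):x\in\Omega,\ \lambda'G(x)\leqq0\},\qquad\lambda\in S. \tag{2}$$

It is quasi-concave [1, Lemma 5]. It is finite and continuous if, for example, $\Omega$ is compact and $f,G$ are continuous.

From now on $\mu$ denotes a *real-valued, continuous, quasi-concave* function on $S$. We put $\mu_*=\min\mu$ and $U=\{\lambda\in S:\mu(\lambda)>\mu_*\}$. We extend $\mu$ to be constant on rays, so that $\lambda'\nabla\mu(\lambda)=0$ wherever the gradient exists.

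Call $\mu$ *realizable* if it is the dual function of some convex program, with any choice of $n,\Omega,f,G$. The restriction of a realizable function to a segment $[\lambda,\nu]$ is realizable with the two constraints $\lambda'G\leqq0$ and $\nu'G\leqq0$.

Without convexity of $f$ there is no restriction on $\mu$. This is a form of the known duality between direct and indirect utility [11].

LEMMA 1. *Every $\mu$ is the dual function of a quasi-convex program.*

*Proof.* Let $\Omega=R^m$ and $G(z)=z$. Let $f(z)$ be the maximum of $\mu$ over $\{\lambda\in S:\lambda'z\leqq0\}$, or $\mu_*$ if this set is empty. The set $\{f<c\}$ is empty for $c\leqq\mu_*$. For $c>\mu_*$ it consists of the $z$ with $\nu'z>0$ for all $\nu$ in the compact set $\{\mu\geqq c\}$, so it is open and convex.

Clearly $\lambda'z\leqq0$ implies $f(z)\geqq\mu(\lambda)$. If $c>\mu(\lambda)$, separating $\lambda$ from $\{\mu\geqq c\}$ gives a $z$ with $\lambda'z\leqq0$ and $f(z)<c$. ∎

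For $\mu(\lambda)<\mu(\nu)$ write $\lambda_\alpha=(1-\alpha)\lambda+\alpha\nu$ and define

$$r(\lambda,\nu)=\sup_{0<\alpha<1}\ \frac{\alpha}{1-\alpha}\cdot\frac{\mu(\nu)-\mu(\lambda_\alpha)}{\mu(\lambda_\alpha)-\mu(\lambda)}, \tag{3}$$

where a zero denominator gives $+\infty$. This compares the mean slope of $\mu$ after $\lambda_\alpha$ with its mean slope before $\lambda_\alpha$. If $\mu$ is concave, then $r\leqq1$.

Suppose $\mu$ is the dual of a convex program, and let $\varphi(\lambda)=\inf_\Omega(f+\lambda'G)$. The function $\varphi$ is concave, and $\varphi(b\lambda)\leqq\mu(\lambda)$ for all $b\geqq0$. Since $\lambda'G(x_1)<0$, the Lagrange multiplier theorem applied to (2) gives a number $\beta(\lambda)\geqq0$ with $\varphi(\beta(\lambda)\lambda)=\mu(\lambda)$. This is the scale factor of [1, §5].

LEMMA 2. *The function $\beta$ is bounded on $S$, and is bounded away from zero on $\{\mu\geqq c\}$ for each $c>\mu_*$. Moreover,*

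$$r(\lambda,\nu)\leqq\beta(\nu)/\beta(\lambda)\qquad\text{whenever}\quad\mu_*<\mu(\lambda)<\mu(\nu). \tag{4}$$

*Proof.* For every $x\in\Omega$ we have $\mu(\lambda)\leqq f(x)+\beta(\lambda)\lambda'G(x)$. Taking $x=x_1$ gives the upper bound. Taking a fixed $x$ with $f(x)<c$ gives the lower bound.

Average the points $\beta(\lambda)\lambda$ and $\beta(\nu)\nu$ with weights proportional to $(1-\alpha)\beta(\nu)$ and $\alpha\beta(\lambda)$. The result is a multiple of $\lambda_\alpha$, so concavity of $\varphi$ gives

$$\mu(\lambda_\alpha)\geqq\frac{(1-\alpha)\beta(\nu)\mu(\lambda)+\alpha\beta(\lambda)\mu(\nu)}{(1-\alpha)\beta(\nu)+\alpha\beta(\lambda)}.$$

Rearrangement yields (4). ∎

**3. The realization theorem.** A real-valued quasi-concave function on an open convex set in a Euclidean space is differentiable almost everywhere [12]. We may therefore fix a dense subset $E$ of $U$ consisting of relative interior points of $S$ at which $\mu$ is differentiable. Any such set will do. For $\lambda,\nu\in E$ with $\mu(\lambda)<\mu(\nu)$ put

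$$\rho(\lambda,\nu)=\max\left\{\frac{\mu(\nu)-\mu(\lambda)}{(\nu-\lambda)'\nabla\mu(\lambda)},\ \frac{(\nu-\lambda)'\nabla\mu(\nu)}{\mu(\nu)-\mu(\lambda)}\right\}. \tag{5}$$

The first denominator is nonnegative, and again a zero gives $+\infty$. The two entries are the limits of the quotient in (3) as $\alpha\to0$ and $\alpha\to1$. Hence $0<\rho\leqq r$.

A *chain* is a finite sequence $\lambda^0,\dots,\lambda^k$ along which $\mu$ strictly increases. Its *$r$-product* is $\prod_{i=1}^k r(\lambda^{i-1},\lambda^i)$, taken to be $1$ when $k=0$. Its *$\rho$-product* is defined in the same way.

THEOREM 1. *For a continuous quasi-concave $\mu:S\to R$ the following are equivalent.*

(a) *$\mu$ is realizable.*

(b) *For each $\lambda\in U$, the $r$-products of chains starting at $\lambda$ are bounded.*

(c) *For each $\lambda\in E$, the supremum $W(\lambda)$ of the $\rho$-products of chains in $E$ starting at $\lambda$ is finite.*

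*When these hold, $\mu$ is the dual of the convex program with $\Omega=R^m$, $G(z)=z$ and*

$$f(z)=\max\Big\{\mu_*,\ \sup_{\nu\in E}\Big[\mu(\nu)-\frac{\nu'z}{W(\nu)}\Big]\Big\}. \tag{6}$$

*Proof.* If (a) holds, then by (4) an $r$-product starting at $\lambda$ is at most $(\sup\beta)/\beta(\lambda)$. This gives (b), and (b) implies (c) because $\rho\leqq r$.

Assume (c). Then $W\geqq1$, so (6) is finite and convex. Prefixing a point to a chain shows that $W(\lambda)\geqq\rho(\lambda,\nu)W(\nu)$ when $\mu(\lambda)<\mu(\nu)$. It follows that

$$W(\nu)\,[\mu(\nu)-\mu(\lambda)]\leqq W(\lambda)\,(\nu-\lambda)'\nabla\mu(\lambda)\qquad\text{for all }\lambda,\nu\in E. \tag{7}$$

Indeed, if $\mu(\lambda)<\mu(\nu)$, use the first entry of $\rho(\lambda,\nu)$. If $\mu(\lambda)>\mu(\nu)$, use the second entry of $\rho(\nu,\lambda)$. If the values are equal, the right side is nonnegative by quasi-concavity.

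Let $\tilde\mu$ be the dual function of the program (6). Given $\lambda\in U$, choose points of $E$ tending to $\lambda$ along which $1/W$ tends to some $b\in[0,1]$. Then $f(z)\geqq\mu(\lambda)-b\lambda'z$ for all $z$, so $\tilde\mu(\lambda)\geqq\mu(\lambda)$. Since $f\geqq\mu_*$, we have $\tilde\mu\geqq\mu$ on all of $S$.

For $\lambda\in E$, the vector $z=W(\lambda)\nabla\mu(\lambda)$ satisfies $\lambda'z=0$, and $f(z)\leqq\mu(\lambda)$ by (7). Thus $\tilde\mu=\mu$ on $E$.

Finally, suppose $\mu(\lambda)<c<\tilde\mu(\lambda)$ for some $\lambda\in S$. Since $\tilde\mu\leqq f(0)\leqq\max\mu$, the set $B$ of relative interior points of $S$ with $\mu>c$ is nonempty. By quasi-concavity, $\tilde\mu>c$ on the relatively open set

$$O=\bigcup_{0<\alpha\leqq1}[(1-\alpha)\lambda+\alpha B].$$

By continuity, $O$ meets the relatively open set $\{\mu(\lambda)<\mu<c\}\subset U$. The intersection contains a point of $E$, where $\tilde\mu=\mu<c$. This is a contradiction. ∎

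The construction of a potential as a supremum over chains is due to Rockafellar [13]; see [14] for the recent quasi-convex counterpart of his theorem. Here the function is given, and the chains construct its missing scale factor $1/W$.

The number $m$ of variables in (6) cannot in general be lowered. If (1) has value $\mu_0$ and $n<m$, apply Helly's theorem to $\{f<\mu_0\}$ and the $m$ constraint sets. It shows that $n$ of the constraints already give the value $\mu_0$. By [1, Theorem 3], $\mu$ then has a maximizer on the boundary of $S$.

**4. Two constraints.** Let $m=2$. Identify $(s,1-s)\in S$ with $s\in[0,1]$, write $\dot\mu$ for the derivative, and let $E$ consist of all points of $U\cap(0,1)$ where it exists. The maximizers of $\mu$ form an interval. Removing them from $U$ leaves at most two intervals, which we call the *branches*. On each branch $\mu$ is monotone.

Suppose $\dot\mu\ne0$ at the points of $E$ in a branch, so that $\mu$ is strictly monotone there. For two such points put

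$$Q(s,t)=\left|\frac{\mu(t)-\mu(s)}{t-s}\right|,\qquad D(s,t)=\left|\log\frac{Q(s,t)^2}{\dot\mu(s)\dot\mu(t)}\right|.$$

The quantity $D$ measures how $\mu$ distorts the cross-ratio of $s,\,s+ds,\,t,\,t+dt$. It vanishes for linear fractional functions. For an interval $I$ in the branch, let $V(I)$ be the supremum of $\sum D(s_{i-1},s_i)$ over $s_0<\dots<s_k$ in $E\cap I$. We write $V(s,t)$ when $I$ is the closed interval between $s$ and $t$.

THEOREM 2. *A continuous quasi-concave $\mu$ on $[0,1]$ is realizable if and only if $\dot\mu\neq0$ at every point of $E$ in a branch and, for each $c>\mu_*$,*

$$\sup\ \frac{|\dot\mu(t)|}{|\dot\mu(s)|}\,e^{V(s,t)}<\infty. \tag{8}$$

*The supremum is over $s,t\in E$ in a common branch with $c\leqq\mu(s)<\mu(t)$.*

*Proof.* Within a branch,

$$\rho(s,t)=\max\left\{\frac{Q(s,t)}{|\dot\mu(s)|},\frac{|\dot\mu(t)|}{Q(s,t)}\right\}=\left(\frac{|\dot\mu(t)|}{|\dot\mu(s)|}\,e^{D(s,t)}\right)^{1/2}. \tag{9}$$

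Thus (8) says that the $\rho$-products of chains lying in one branch and in $\{\mu\geqq c\}$ have a common bound $K_c\geqq1$. If $\mu$ is realizable, Lemma 2 gives such a bound, and finiteness of $\rho$ gives $\dot\mu\ne0$.

For the converse we must bound chains that change branch. Consider a step from $s$ in a branch $J$ to a point $t\notin J$. Then $(t-s)\dot\mu(t)\leqq0$, so

$$\rho(s,t)=\frac{\mu(t)-\mu(s)}{|\dot\mu(s)|\,|t-s|}.$$

If the chain next returns to $J$ at $u$, then $\mu(u)>\mu(t)$ and $|u-s|<|t-s|$. Hence $\rho(s,t)\leqq\rho(s,u)$. If it does not return, let $u\in E\cap J$ tend to the end of $J$ where $\mu$ is maximal. The same comparison gives $\rho(s,t)\leqq\sup_u\rho(s,u)$.

Consequently, for a chain starting at level $c$, the factors whose steps begin in $J$ have product at most $K_c$. Every step begins in a branch, so the whole product is at most $K_c^2$. Theorem 1 applies. ∎

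The finiteness of $V$ can be expressed as a linear condition on

$$v=|\dot\mu|^{-1/2}.$$

Let $L_{s,t}$ be the affine function agreeing with $v$ at $s$ and $t$. The *Zygmund variation* of $v$ on $I$ is

$$Z(I)=\sup\sum_{i=1}^k|v(u_i)-L_{s_{i-1},s_i}(u_i)|,$$

where $s_0<u_1<s_1<\dots<u_k<s_k$ range over $E\cap I$. It is finite if $v$ has bounded variation.

Hu and Sullivan [15] introduced such a variation, with midpoints for the $u_i$, in their extension of Denjoy's theorem on circle diffeomorphisms. They control cross-ratio distortion by the Zygmund and quadratic variations of the logarithm of the derivative. The connection between $v$ and cross-ratios is also familiar in that subject [16].

LEMMA 3. *Let $\mu$ be bi-Lipschitz on an interval $I$ in a branch. Then $V(I)<\infty$ if and only if $Z(I)<\infty$.*

*Proof.* Put $\theta(s,t)=Q(s,t)v(s)v(t)$, so that $D=2|\log\theta|$. Both $v$ and $\theta$ lie between positive constants. For $s<u<t$, additivity of the increments of $\mu$ gives

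$$\theta(s,t)\,v(u)=\frac{u-s}{t-s}\,\theta(s,u)\,v(t)+\frac{t-u}{t-s}\,\theta(u,t)\,v(s).$$

Therefore $|v(u)-L_{s,t}(u)|\leqq C[D(s,t)+D(s,u)+D(u,t)]$, and summation gives $Z(I)\leqq2CV(I)$.

Conversely, $\int_s^tL_{s,t}^{-2}=(t-s)/(v(s)v(t))$, so

$$\theta(s,t)=\int_s^tv^{-2}\Big/\int_s^tL_{s,t}^{-2}.$$

Hence $D(s,t)\leqq C\sup_{u\in E\cap(s,t)}|v(u)-L_{s,t}(u)|$, and $V(I)\leqq CZ(I)$. ∎

Call $\mu$ *regular* on $I$ if it is bi-Lipschitz there and $Z(I)<\infty$.

THEOREM 3. *If $\mu$ is realizable, it is regular on every compact interval interior to a branch. The converse holds provided that, on some subinterval adjacent to each end of each branch, $\mu$ is either concave or regular.*

*Proof.* We may treat an increasing branch $J$. By (9), a bound $K\geqq1$ on the $\rho$-products in an interval implies

$$\dot\mu(t)/K\leqq Q(s,t)\leqq K\dot\mu(s) \tag{10}$$

for points $s<t$ of $E$ in that interval.

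Suppose $\mu$ is realizable and $I$ is compact and interior to $J$. Choose $s_0,t_0\in E\cap J$ with $I\subset(s_0,t_0)$. By Lemma 2, such a bound $K$ holds on $[s_0,t_0]$. Thus $K^{-2}\dot\mu(t_0)\leqq\dot\mu\leqq K^2\dot\mu(s_0)$ on $E\cap I$. By (10) and continuity, $\mu$ is bi-Lipschitz on $I$. Now (8) gives $V(I)<\infty$, and Lemma 3 applies.

For the converse, note that $\dot\mu\ne0$ on $E\cap J$. Divide $J$ at two points of $E$ into three intervals on each of which $\mu$ is concave or regular. The $\rho$-products in each have a bound $K$: in the concave case $\rho\leqq1$, and in the regular case we use (9) and Lemma 3.

At most two steps of a chain in $J$ pass over a division point. For such a step $s<t$, the quotient $Q(s,t)$ is an average of at most three quotients over subintervals. Repeated use of (10) gives $K^{-5}\dot\mu(t)\leqq Q(s,t)\leqq K^5\dot\mu(s)$, that is, $\rho(s,t)\leqq K^5$. All products in $J$ are therefore bounded, and Theorem 2 applies. ∎

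For example, for $p=0$ or $1$ let

$$v(s)=3+\sum_{k\geqq1}k^p2^{-k}\cos(2^{k+1}\pi s),\qquad\mu(s)=\int_0^sv^{-2}. \tag{11}$$

Take $p=0$. On an interval of length $\ell$ the $k$th term differs from its chord by at most $C\min(2^{-k},2^k\ell^2)$. These bounds sum to $O(\ell)$, so $Z$ is finite and $\mu$ is realizable. Yet $v$ is a nowhere differentiable Weierstrass function [17]. *The dual of a convex program with two variables and two linear constraints can thus have a continuous, nowhere differentiable derivative.* The concave function $\varphi$, by contrast, is twice differentiable almost everywhere in the interior of its domain.

Take $p=1$. Then $\dot\mu$ is positive and Hölder continuous of every order below one. Let $\ell=2^{-k-1}$ with $k\geqq2$. Integration against $\cos(2^{k+1}\pi s)$ gives the first inequality in

$$2k\ell\leqq\int_{1/4}^{3/4}|v(s+\ell)-2v(s)+v(s-\ell)|\,ds\leqq4\ell\,Z([\tfrac18,\tfrac78]).$$

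The second follows by grouping the points $s$ into progressions of step $2\ell$. Since $k$ is arbitrary, $Z$ is infinite, and *this $\mu$ is not realizable*.

**5. Fractional programs.** With more constraints there is a second obstruction, which occurs even for piecewise rational functions. Let $a_j,b_j\in R^m$ with $b_j>0$, for $j=1,\dots,N$. Consider

$$\text{minimize}\quad\max_j\,y_j/x_j\quad\text{subject to}\quad\sum_j(x_ja_j-y_jb_j)\leqq0,\qquad x>0,\ y\in R^N. \tag{12}$$

When $a_j$ and $b_j$ are the inputs and outputs of process $j$, this is a form of von Neumann's expansion problem [18]. It satisfies the assumptions of §2, and its dual function is

$$\mu=\min_j\mu_j,\qquad\mu_j(\lambda)=a_j'\lambda/b_j'\lambda. \tag{13}$$

Indeed, a point with objective value $t$ and $\lambda'G\leqq0$ satisfies $\sum x_j(a_j-tb_j)'\lambda\leqq0$, so $t\geqq\min_j\mu_j(\lambda)$. Any larger $t$ is attained with $y=tx$ and one component of $x$ much greater than the others.

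We call $j$ *active* where $\mu_j=\mu$. A *change of scale* is a continuous, strictly increasing function $h$. Replacing $f$ by $h\circ f$ replaces $\mu$ by $h\circ\mu$.

For a single ratio $\mu_j$, the quotient in (3) equals $b_j'\lambda/b_j'\nu$ for every $\alpha$. Products then telescope, so one ratio is always realizable. With several ratios, a chain can wind repeatedly around a level set and gain a factor on each circuit.

THEOREM 4. *Let $\mu$ be given by* (13). *Let $j_1,\dots,j_k$ be indices, with $j_{k+1}=j_1$, and let $\nu_1,\dots,\nu_k$ be continuous maps from an open interval $T$ into $S$, with $\nu_0=\nu_k$. Suppose that $\mu(\nu_i(t))=t$ and that $j_i$ and $j_{i+1}$ are active at $\nu_i(t)$. If $h\circ\mu$ is realizable for some change of scale $h$, then*

$$P(t)=\prod_{i=1}^k\frac{b_{j_i}'\nu_{i-1}(t)}{b_{j_i}'\nu_i(t)}=1\qquad\text{for all }t\in T. \tag{14}$$

*Proof.* Let $r$ refer to $h\circ\mu$. Suppose $j$ is active at $\lambda$ and at $\nu$, with $\mu(\lambda)=c$ and $\mu(\nu)=c+\epsilon$, $\epsilon>0$. Choose $\alpha$ with $\alpha/(1-\alpha)=b_j'\lambda/b_j'\nu$. Then $\mu(\lambda_\alpha)\leqq\mu_j(\lambda_\alpha)=c+\epsilon/2$, so

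$$r(\lambda,\nu)\geqq\frac{b_j'\lambda}{b_j'\nu}\cdot\frac{h(c+\epsilon)-h(c+\epsilon/2)}{h(c+\epsilon/2)-h(c)}. \tag{15}$$

Let $t\in T$ be a point where $h$ is differentiable. Since $T$ is open, $\nu_0(t)\in U$. The derivative of $h$ at $t$ is positive. Otherwise, as $\mu$ is Lipschitz, $r(\nu_0(t),\nu)$ would be infinite for every $\nu$ of higher level.

Fix an integer $M\geqq1$ and consider the chain $\nu_l(t+l\epsilon)$, $l=0,\dots,Mk$, with subscripts taken modulo $k$. In each step the last factor of (15) tends to $1$ as $\epsilon\to0$. The supremum of the $r$-products starting at $\nu_0(t)$ is therefore at least $P(t)^M$. Theorem 1 gives $P(t)\leqq1$, and reversing the circuit gives $P(t)\geqq1$. This holds for almost every $t$, and $P$ is continuous. ∎

For $m=3$ and triangular level sets, the $j$th side turns about the projective point where $a_j'\lambda=b_j'\lambda=0$. Equation (14) is then Menelaus' condition that the three pivots be collinear. As an example take

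$$\mu(\lambda)=\min\left\{\frac{\lambda_1}{1+\lambda_2},\ \frac{\lambda_2}{1+\lambda_3},\ \frac{\lambda_3}{1+\lambda_1}\right\},\qquad\lambda\in S. \tag{16}$$

For small $t>0$ the set $\{\mu\geqq t\}$ is a triangle whose vertices depend continuously on $t$ and tend to those of $S$. In one orientation $P(t)\to2^3$ as $t\to0$. Hence no change of scale makes (16) realizable.

On the other hand, restrict (16) to any segment. On each branch of the restriction, $\mu$ consists of finitely many nonconstant linear fractional pieces. It is therefore bi-Lipschitz with $v$ piecewise affine, and Theorem 3 shows that the restriction is realizable. *Unlike concavity and quasi-concavity, realizability cannot be tested along lines.*

The hypothesis of the next theorem holds for an open dense set of data when $m\geqq4$.

THEOREM 5. *Suppose $a_j,b_j,a_k,b_k$ are linearly independent whenever $j\ne k$. Then* (13) *is realizable if and only if one index is active throughout $S$. If there is no such index, no change of scale makes it realizable.*

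*Proof.* We have seen that a single ratio is realizable. Suppose no index is active throughout $S$, and work in the open positive orthant. By connectedness, some point has at least two active indices. Among such points choose $\bar\lambda$ with the smallest active set $A$. Near $\bar\lambda$, every active set is either a single element of $A$ or all of $A$. For distinct $j,k\in A$, independence gives $\nabla(\mu_j-\mu_k)(\bar\lambda)\ne0$.

Fix such a pair, and take a small neighborhood $O$ of $\bar\lambda$ that the smooth hypersurface $H=\{\mu_j=\mu_k\}$ divides into two connected sides. We claim that all of $A$ is active on $H\cap O$. If not, the points of $O$ with only one active index form a connected dense set. One index $l$ is then active throughout $O$. For any other $i\in A$, the function $\mu_i-\mu_l$ has a local minimum at $\bar\lambda$, although its gradient there is nonzero. This proves the claim.

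By independence, for $(t,\sigma)$ near $(\mu(\bar\lambda),1)$ there is a point $\lambda(t,\sigma)\in O$, depending continuously on $(t,\sigma)$, with

$$b_j'\lambda=b_j'\bar\lambda,\qquad b_k'\lambda=\sigma b_k'\bar\lambda,\qquad a_j'\lambda=tb_j'\lambda,\qquad a_k'\lambda=tb_k'\lambda.$$

Fix $\sigma\ne1$, and let $\nu_0(t),\nu_1(t)$ be the multiples of $\lambda(t,1),\lambda(t,\sigma)$ lying in $S$. For the circuit with indices $j,k$ we have $P(t)=\sigma$. Theorem 4 completes the proof. ∎

The independence cannot simply be dropped. The following result covers, in particular, generic problems with two processes and three constraints.

THEOREM 6. *Let $N=2$. Suppose $a_1,b_1,a_2,b_2$ are linearly dependent, but $a_1-tb_1$ and $a_2-tb_2$ are independent for every real $t$. Then* (13) *is realizable.*

*Proof.* The dependence gives affine functions $p_1,p_2$ of one variable with $p_1(\mu_1)\,b_1'\lambda=p_2(\mu_2)\,b_2'\lambda$. By the second hypothesis they have no common zero. Put $u=\log(b_2'\lambda/b_1'\lambda)$ and $\delta=|\mu_1-\mu_2|$. Then $p_1(\mu)-e^up_2(\mu)=O(\delta)$ on $S$. Where $\delta$ is small, $p_2(\mu)$ is consequently bounded away from zero and $e^u=p_1(\mu)/p_2(\mu)+O(\delta)$. Since $u$ is bounded, there is a $C$ such that

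$$|u(\lambda)-u(\nu)|\leqq C\,[\delta(\lambda)+\delta(\nu)+|\mu(\lambda)-\mu(\nu)|]\qquad\text{for all }\lambda,\nu\in S.$$

The function $g(t)=\inf_\lambda\{u(\lambda)+C\delta(\lambda)+C|t-\mu(\lambda)|\}$ therefore has Lipschitz constant $C$ and satisfies $|u-g(\mu)|\leqq C\delta$. Define

$$\beta_1=1/b_1'\lambda,\qquad\beta_2=e^{g(\mu)}/b_2'\lambda,\qquad\text{so that}\quad|\log(\beta_1/\beta_2)|\leqq C\delta.$$

Let $E$ consist of the points of $U$ interior to $S$ with $\delta>0$. It is dense in $U$, because $\nabla(\mu_1-\mu_2)\neq0$ where $\delta=0$. Take $\lambda,\nu\in E$ with active indices $j,k$, and with $\Delta=\mu(\nu)-\mu(\lambda)>0$. The entries of (5) are

$$\frac{b_j'\lambda}{b_j'\nu}\cdot\frac{\Delta}{\Delta+d_1}\qquad\text{and}\qquad\frac{b_k'\lambda}{b_k'\nu}\cdot\frac{\Delta-d_2}{\Delta},$$

where $(d_1,d_2)=(0,0)$ if $j=k$, and $(d_1,d_2)=(\delta(\nu),\delta(\lambda))$ otherwise. Since $(\Delta-d)/\Delta\leqq\Delta/(\Delta+d)$, the $i$th entry is at most

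$$\frac{\beta_k(\nu)}{\beta_j(\lambda)}\;e^{C\Delta}\;\frac{e^{Cd_i}\Delta}{\Delta+d_i}.$$

As $\delta$ is bounded, $e^{Cd_i}\leqq1+C_1d_i$ for a constant $C_1$, and the last factor is at most $1+C_1\Delta$. Thus $\rho(\lambda,\nu)\leqq e^{(C+C_1)\Delta}\beta_k(\nu)/\beta_j(\lambda)$. These bounds telescope along a chain, and Theorem 1 applies. ∎

**6. Relation to concavifiability.** The function $\mu$ is *concavifiable* if $h\circ\mu$ is concave for some change of scale $h$. A linear ratio with nonparallel level sets is realizable, but is a classical example of a function that is not concavifiable [9], [10]. The function (11) with $p=1$ is concavifiable, with $h=\mu^{-1}$, but is not realizable. Thus neither property implies the other.

The changes of scale that preserve concavity are the concave ones. Those that preserve realizability, for any number of constraints, are the ones described by Theorem 2.

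THEOREM 7. *Fix $m\geqq2$, and let $h$ be continuous and strictly increasing on $[0,1]$. Then $h\circ\mu$ is realizable for every continuous realizable $\mu$ with range $[0,1]$ if and only if $h$ is itself realizable with two constraints.*

*Proof.* For necessity, take the concave function $\mu(\lambda)=\lambda_1$ and restrict $h\circ\mu$ to an edge of $S$ through the first vertex.

For sufficiency, let $0<\mu(\lambda)<\mu(\nu)$. Since $r_\mu(\lambda,\nu)$ is finite, $\mu(\lambda_\alpha)>\mu(\lambda)$. If $\mu(\lambda_\alpha)\geqq\mu(\nu)$, the quotient in (3) for $h\circ\mu$ is nonpositive. Otherwise it is the product of the quotient for $\mu$ and the quotient for $h$ at the three points $\mu(\lambda)<\mu(\lambda_\alpha)<\mu(\nu)$. Hence

$$r_{h\circ\mu}(\lambda,\nu)\leqq r_\mu(\lambda,\nu)\;r_h(\mu(\lambda),\mu(\nu)),$$

and condition (b) of Theorem 1 passes from $\mu$ and $h$ to $h\circ\mu$. ∎
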